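\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\GraphSAT}{\textsc{GraphSAT}\xspace}
\newcommand{\GS}[1]{\textsc{GraphSAT}\ensuremath{(#1)}}
\newcommand{\PiP}{\ensuremath{\Pi_2^p}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\CC}{\mathcal{C}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title[\textsc{GraphSAT} beyond clauses]{\textsc{GraphSAT} beyond clauses -- a dichotomy for symmetric boolean constraints and the complexity of correspondence coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypergraph is totally satisfiable if every formula with one constraint on each edge is satisfiable, wherever the negations are placed. When the constraints are clauses, deciding this is the GraphSAT problem of Karve and Hirani. We ask for which kinds of constraint the problem is tractable, and we prove a dichotomy for all finite sets of symmetric boolean relations. There are two polynomial cases, one of which includes the NP-complete constraint 1-in-3, and all other cases are $\Pi_2^p$-complete. Symmetry cannot be dropped unless NP equals coNP, since we find a non-symmetric relation for which the problem is coNP-complete. Over larger domains, with permutations in place of negations, total satisfiability includes correspondence coloring (DP-coloring). We prove that deciding whether a graph is DP-$q$-colorable is $\Pi_2^p$-complete for every fixed $q\ge3$. More generally, consider any class of graphs defined by planarity, bipartiteness or finitely many forbidden cycle lengths. For each $q\ge3$, either all its members are DP-$q$-colorable or the problem is $\Pi_2^p$-complete on the class. The second alternative holds for planar graphs with four colors and for planar bipartite graphs with three.
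\end{abstract}

\section{Introduction}

We study how hard it is to recognize that a system of constraints is satisfiable because of its shape alone. Karve and Hirani \cite{KH21} call a multi-hypergraph \emph{totally satisfiable} if every Cnf with one clause on each edge is satisfiable. They call the resulting decision problem \GraphSAT, and they look for obstructions and reduction rules that would decide it.

The same question makes sense for any finite set $\Gamma$ of relations on a finite domain. Each edge carries a relation from $\Gamma$, and the values of a variable may be permuted separately in every constraint where it occurs. We write \GS{\Gamma} for the problem of deciding whether all the resulting formulae are satisfiable.

Since a hyperedge is an unordered set, the constraints that can be placed on it without further data are the symmetric ones. Our first result settles the problem for all of these in the boolean case. It is a counterpart of Schaefer's theorem \cite{Sch78} for total satisfiability.

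\begin{theorem*}[Theorem \ref{thm-symmetric}]
Let $\Gamma$ be a finite set of symmetric boolean relations. Then \GS{\Gamma} is in P if
\begin{enumerate}
\item every relation in $\Gamma$ is affine, or
\item every relation in $\Gamma$, of arity $k$ say, either equals $\{0,1\}^k$ or has the Hamming weights of all its tuples in one of the sets $\{0,1\}$, $\{k-1,k\}$, $\{0,k\}$.
\end{enumerate}
In every other case \GS{\Gamma} is \PiP-complete.
\end{theorem*}

The boundary differs from Schaefer's. Satisfiability is NP-complete for both 1-in-3 and 2-in-4, but total satisfiability is in P for the first and \PiP-complete for the second. Theorem \ref{thm-conp} shows that the dichotomy does not extend to non-symmetric relations unless $\mathrm{NP}=\mathrm{coNP}$.

When $\Gamma$ consists of disequality on $q$ values, the totally satisfiable graphs are the DP-$q$-colorable graphs of Dvo\v{r}\'ak and Postle \cite{DP18}. Our second result determines the complexity of recognizing them.

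\begin{theorem*}[Theorem \ref{thm-dp}]
Fix $q\ge3$. Let $\CC$ be the class of simple graphs satisfying a fixed choice (possibly none) of the following conditions: being planar, being bipartite, and having no cycle whose length lies in a given finite set. Then either every graph in $\CC$ is DP-$q$-colorable, or deciding DP-$q$-colorability is \PiP-complete on $\CC$.
\end{theorem*}

In particular, the problem is \PiP-complete on general graphs for every $q\ge3$, and on planar graphs for $q=3,4$. For $q=3$ it is \PiP-complete on planar bipartite graphs, although all of these are $3$-choosable \cite{AT92}. Both theorems rest on the gate theorem (Theorem \ref{thm-gate}). It says that a gadget which can constrain three boolean vertices, but never two of them, is either a parity check or can simulate clauses.

The case of clauses has been studied under several names. Szeider \cite{Sze05} called the property \emph{var-satisfiability} and proved that recognizing it is \PiP-complete. In statistical physics it is known as \emph{adversarial} \textsc{sat} \cite{CZ11,BNS14}. For clauses of size two there is a complete description, which we use in the following form.

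\begin{theorem*}[\cite{KH20}; see also {\cite[Appendix A]{BNS14}}]
A loopless multigraph of $2$-clauses is totally satisfiable if and only if the $2$-core of each component is empty, a cycle, or a theta graph (three internally disjoint paths with the same two ends).
\end{theorem*}

Dichotomies are known for formulae with a $\forall\exists$ prefix \cite{Hem04}. They do not apply here, because in \GS{\Gamma} every occurrence of every variable receives its own universally quantified sign.

For list coloring, \PiP-completeness is due to Erd\H{o}s, Rubin and Taylor \cite{ERT80}, and to Gutner \cite{Gut96} for planar graphs. For correspondence coloring, the complexity results we know of concern a cover that is part of the input \cite{FH17,Schw18}. We have not found the complexity of DP-$q$-colorability determined in the literature. Theorems of the form ``trivial or hard'', proved by turning one critical counterexample into a gadget, appear in \cite{KST93} for satisfiability and in \cite{EMOP13} for ordinary coloring. We borrow that strategy.

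Section \ref{sec-def} gives definitions and notation. In Section \ref{sec-gates} we prove the gate theorem. Sections \ref{sec-boolean}, \ref{sec-larger} and \ref{sec-dp} apply it to boolean languages, larger domains and classes of graphs respectively. Section \ref{sec-conclusion} lists what remains open.

\section{Definitions and notation}\label{sec-def}

\subsection{Formulae living on graphs}

Fix $q\ge2$ and let $D=\{0,\dots,q-1\}$. A \emph{language} is a finite set $\Gamma$ of relations $R\subseteq D^k$, with arities $k\ge1$. A \emph{$\Gamma$-graph} has a finite set of vertices and a finite multiset of edges. Each edge is a tuple of distinct vertices, labeled by a relation in $\Gamma$ of the same arity. The \emph{incidence graph} has a node for each vertex and each edge, and joins each edge to its vertices.

A \emph{twist} of $R$ is the image of $R$ under a map that permutes $D$ independently in each coordinate. A \emph{formula} on a $\Gamma$-graph assigns to each edge a twist of its label. A \emph{solution} gives each vertex a value so that every edge reads a tuple of its twist. The $\Gamma$-graph is \emph{totally satisfiable} if every formula on it has a solution, and \emph{unsatisfiable} otherwise. The problem \GS{\Gamma} is as follows.
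\begin{itemize}
\item \textbf{Instance}: A $\Gamma$-graph.
\item \textbf{Question}: Is it totally satisfiable?
\end{itemize}
This problem lies in \PiP, so our completeness proofs only need to establish hardness.

For $q=2$ we identify $D$ with $\F$, and the twists of $R$ are its translates. A \emph{$k$-clause edge} is an edge labeled by $\{0,1\}^k\setminus\{0\}$. Its twists are the $2^k$ clauses on its vertices. In \cite{KH21} parallel edges must carry distinct clauses, and multiplicity above $2^k$ counts as unsatisfiable. This gives the same notion, since a repeated clause can be traded for an unused one.

\subsection{Correspondence coloring}

A \emph{$q$-fold cover} of a graph gives each vertex $q$ colors and each edge a matching of forbidden pairs of colors. The graph is \emph{DP-$q$-colorable} if for every such cover it has a coloring with no forbidden pair. Enlarging a matching only removes colorings, and the perfect matchings are the complements of the twists of $\ne$. So DP-$q$-colorability is total satisfiability for $\Gamma=\{\ne\}$.

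\subsection{Sizes and gadgets}

As an auxiliary device we give each vertex $v$ a \emph{size} $f(v)\in\{1,\dots,q\}$ and require its value to be less than $f(v)$. Because edges can be twisted, any other set of $f(v)$ values would serve equally well. A vertex is \emph{pinned} if it has size $1$ and \emph{boolean} if it has size $2$. Instances of \GS{\Gamma} have all sizes equal to $q$.

A \emph{gadget} is a $\Gamma$-graph with sizes and with some vertices marked as \emph{terminals}. Each formula on a gadget has a \emph{blocked set}, consisting of the assignments to the terminals that do not extend to a solution. Permuting the values of a terminal in a blocked set gives another blocked set. We call this \emph{twisting} the terminal. Copies of a gadget always receive new non-terminal vertices.

Two gadgets with the same terminals are \emph{equivalent} if every blocked set of either one is contained in a blocked set of the other. Replacing a gadget by an equivalent one does not affect total satisfiability.

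Call a gadget \emph{exact} if every blocked set has at most one element and some blocked set is nonempty. By twisting, an exact gadget can block any prescribed assignment. We use two kinds.
\begin{itemize}
\item A \emph{$j$-clause gadget} is an exact gadget with $j$ boolean terminals. It is equivalent to a $j$-clause edge.
\item A \emph{remover} is an exact gadget with one terminal, of size $q$.
\end{itemize}

The next two lemmas get rid of sizes. The first uses a padding argument from \cite{ERT80}.

\begin{lemma}\label{lem-pin}
Total satisfiability of $\Gamma$-graphs with sizes in $\{1,q\}$ reduces in polynomial time to \GS{\Gamma}.
\end{lemma}
\begin{proof}
Let $k$ be the largest arity in $\Gamma$. Take $q^k$ disjoint copies of the given $\Gamma$-graph $N$, and new vertices $z_1,\dots,z_k$. Whenever a pinned vertex occupies position $i$ of an edge, put $z_i$ there instead.

If $N$ is totally satisfiable, set every $z_i$ to $0$ and solve each copy. If some formula on $N$ has no solution, devote one copy to each assignment of $z_1,\dots,z_k$. On that copy use the same formula, twisted so that these values play the role of $0$.
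\end{proof}

\begin{lemma}\label{lem-remover}
Attaching $q-f(v)$ removers at a vertex $v$ and raising its size to $q$ does not affect total satisfiability.
\end{lemma}
\begin{proof}
Under every formula, at least $f(v)$ values of $v$ extend to all the removers. Under a suitable formula, exactly the values less than $f(v)$ do.
\end{proof}

\section{Simulating clauses}\label{sec-gates}

\subsection{Clauses on planar hypergraphs}

All our \PiP-hardness proofs start from the following planar form of Szeider's theorem. We include a proof because we need the planarity and the bound on edge sizes.

\begin{prop}\label{prop-base}
Total satisfiability is \PiP-hard for hypergraphs of $2$-clause and $3$-clause edges whose incidence graph is planar.
\end{prop}
\begin{proof}
Deciding the truth of $\Phi=\forall U\,\exists Y\,\varphi$ is \PiP-complete when $\varphi$ is a Cnf with at most three literals per clause and a planar incidence graph \cite{Gut96}. We first normalize $\Phi$ by three steps that preserve its truth value and planarity.
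\begin{enumerate}
\item Replace each unit clause $\ell$ by $(\ell\vee z)\wedge(\ell\vee\bar z)$, with a new existential variable $z$.
\item Replace each $u\in U$ in $\varphi$ by a new existential variable $y$, and add $(u\vee\bar y)\wedge(\bar u\vee y)$.
\item If an existential variable has $m\ge2$ occurrences, replace them in their cyclic order by new existential variables $y_1,\dots,y_m$. Add the implications $y_1\to y_2\to\dots\to y_m\to y_1$, as in \cite{Tov84}.
\end{enumerate}
Each universal variable now occurs once with each sign. After negating some variables, each existential variable occurs at most once positively and at most twice negatively.

We build a hypergraph $N$ with a vertex, called a \emph{port}, for each occurrence. Each clause of $\varphi$ becomes an edge on its ports. The variables contribute the following.
\begin{itemize}
\item For a universal variable with positive port $p$ and negative port $n$, add two parallel edges $pn$.
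\item For an existential variable with positive port $a$ and negative ports $b,c$, add new vertices $s,t$ and the edges $as$, $st$, $bst$, $cst$. If the variable has fewer than three occurrences, the missing ports are new vertices.
\end{itemize}
Draw $st$ between $bst$ and $cst$. Then $a,b,c$ lie on the outer face of the incidence graph of this piece, and a reflection gives the other cyclic order. So the incidence graph of $N$ is planar.

Suppose $\Phi$ is true, and fix a formula on $N$. Say that a port is \emph{served} if its value satisfies the edge coming from its clause of $\varphi$. For an unused port, designate either value as serving it.

For a universal variable, three of the four values of $(p,n)$ serve at least one port, and the parallel edges forbid at most two. Choose a remaining value, and declare the variable true if $p$ is served and false otherwise. Extend these truth values to an assignment satisfying $\varphi$.

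For a true existential variable, serve $a$. Then use $b$ to satisfy $bst$, $c$ to satisfy $cst$, $s$ to satisfy $as$, and $t$ to satisfy $st$. For a false one, serve $b$ and $c$, and use $a$ to satisfy $as$. The three remaining edges forbid at most three values of $(s,t)$, so we can satisfy them. The port of every true literal is now served, so we have a solution.

Suppose instead that an assignment $\alpha$ to $U$ does not extend to one satisfying $\varphi$. On each edge coming from a clause of $\varphi$, put the all-positive clause. Use the two edges $pn$ to force the port of the literal that is false under $\alpha$ to be $0$. For each existential variable use
\[(\bar a\vee s)\wedge(\bar s\vee t)\wedge(\bar b\vee\bar s\vee\bar t)\wedge(\bar c\vee\bar s\vee\bar t),\]
so that $a=1$ implies $b=c=0$. Given a solution, assign to each existential variable the value of its port $a$. Every port with value $1$ then belongs to a true literal, so $\varphi$ is satisfied. This is a contradiction, so $N$ is unsatisfiable.
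\end{proof}

\subsection{The gate theorem}

A \emph{gate} is a gadget $T(x,y,z)$ with three boolean terminals such that some blocked set is nonempty, and no blocked set contains two points at Hamming distance $1$. Thus any values on two of the terminals extend to a solution, under every formula. A \emph{parity gate} is a gate equivalent to a single edge labeled by $x+y+z=0$.

\begin{lemma}\label{lem-three}
From a gate and a $2$-clause gadget one can build a $3$-clause gadget.
\end{lemma}
\begin{proof}
Take $T(x,y,z)$, and join new terminals $a,b,c$ to $x,y,z$ respectively by $2$-clause gadgets. Fix a formula. Each value of $a$ leaves a value for $x$, and at most one value of $a$ leaves only one. The same holds for $b$ and $c$.

If one of $x,y,z$ retains both values, then two triples at distance $1$ are available, and the gate allows one of them. So at most one value of $(a,b,c)$ is blocked. By twisting, we can make one value force a triple that the gate blocks.
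\end{proof}

\begin{thm}[Gate theorem]\label{thm-gate}
Let $T$ be a gate that is not a parity gate. Then $2$-clause and $3$-clause gadgets can be built from copies of $T$, with some vertices pinned.
\end{thm}
\begin{proof}
By Lemma \ref{lem-three}, it suffices to build a $2$-clause gadget with terminals $a,b$.

Two points of opposite parity in $\{0,1\}^3$ are adjacent or antipodal, and each point has only one antipode. Hence every blocked set of $T$ is an antipodal pair or a subset of a parity class. Within a square face of the cube, the blocked points lie on one diagonal. There are three cases.

\emph{Case 1: no blocked set has two points at distance $2$.} Every face then contains at most one blocked point. So $T(a,b,z)$ with $z$ pinned is a $2$-clause gadget.

\emph{Case 2: some blocked set has two points at distance $2$, but none has four points.} Order the terminals so that these two points agree in the third coordinate. Take the two copies
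\[T(x,y,a),\qquad T(x,y,b).\]
A value of $(a,b)$ is blocked only if the copies together block all four values of $(x,y)$. This requires each copy to block two points in the face selected by its third terminal. A copy blocks at most three points in all, so it does this for at most one value of that terminal. Hence at most one value of $(a,b)$ is blocked. Twisting $x$ in one copy if necessary, we can make the copies block opposite diagonals, and then one value is blocked.

\emph{Case 3: some blocked set is a whole parity class.} By twisting, both parity classes are blocked sets. Since $T$ is not a parity gate, some blocked set is an antipodal pair. Take the three copies
\[T(x,y,a),\qquad T(y,z,b),\qquad T(x,y,z).\]
If the first two impose $x+y=a$ and $y+z=b$, and the third blocks $000$ and $111$, then $(a,b)=(0,0)$ is blocked.

Now fix any formula and a blocked value of $(a,b)$. At this value the first copy allows a whole diagonal $x+y=\alpha$, and the second allows a whole diagonal $y+z=\beta$. The two triples satisfying both equations are antipodal. The third copy must block them, so it blocks nothing else.

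Consequently the first copy blocks both pairs with $x+y\ne\alpha$. Indeed, if it allowed one, that pair would extend through $y+z=\beta$ to a solution. As $T$ is a gate, the first copy allows these two pairs at the other value of $a$. Whatever the value of $b$, such a pair extends to a value of $z$ allowed by the second copy, and the third copy allows the resulting triple. So the other value of $a$ belongs to no blocked pair. The same argument applies to $b$, so the blocked pair is unique.
\end{proof}

\section{Satisfiability of boolean languages}\label{sec-boolean}

In this section $q=2$. We use the following terms for a relation $R\subseteq\{0,1\}^k$.
\begin{itemize}
\item $R$ is \emph{full} if it equals $\{0,1\}^k$.
\item $R$ is \emph{affine} if it is empty or an affine subspace of $\F^k$.
\item $R$ is \emph{rigid} if each coordinate has a value, its \emph{trigger}, that occurs there in at most one tuple of $R$.
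\item $R$ is \emph{loose} if it is not full, but its projection onto every set of at most two coordinates is full.
\item $R$ is \emph{symmetric} if membership in $R$ depends only on Hamming weight.
\end{itemize}
Symmetry is not assumed until \S\ref{sec-dichotomy}.

\subsection{Two polynomial cases}

\begin{prop}\label{prop-affine}
If every relation in $\Gamma$ is affine, then \GS{\Gamma} is in P.
\end{prop}
\begin{proof}
An edge with an empty label makes the instance unsatisfiable. Describe every other label by linearly independent equations. Its twists are then given by the same equations with all possible right-hand sides. So a $\Gamma$-graph is totally satisfiable if and only if the left-hand sides of all its equations are linearly independent.
\end{proof}

\begin{prop}\label{prop-rigid}
If every relation in $\Gamma$ is full or rigid, then \GS{\Gamma} is in P.
\end{prop}
\begin{proof}
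Delete the edges with full labels, and let $B$ be the incidence graph. We claim that the instance is unsatisfiable if some component of $B$ contains two disjoint cycles.

Each incidence has a bit at each of its ends: the value of the vertex, and the value that the edge reads in its untwisted label. A formula chooses a \emph{sign} for each incidence, which says whether these two bits agree. A vertex requires all its own bits to be equal, which is a rigid relation with trigger $0$. So every node of $B$ has the following property. If its bit at some incidence equals the trigger, then all its bits take values known in advance. We then say that the node is \emph{triggered} at that incidence.

Join the two cycles by a shortest path $P$, and choose an incidence $i$ on $P$. Consider one end of $i$, and suppose it is triggered at $i$. Walk from it along $P$, away from $i$, and then once around the cycle that is reached. At each step to a new node, choose the sign so that the new node is triggered. At the last step both bits are already known, and we choose the sign so that they violate it. Under these signs, no solution triggers this end at $i$.

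Do the same from the other end of $i$. The two walks use disjoint sets of incidences. Finally choose the sign of $i$ so that exactly one of its ends must be triggered. This proves the claim.

By the Erd\H{o}s--P\'osa theorem \cite{EP65}, there is a constant $c$ such that every graph without two disjoint cycles becomes a forest after deleting at most $c$ nodes. So if $B$ has treewidth more than $c+1$, the instance is unsatisfiable.

Otherwise we can compute a tree decomposition of bounded width \cite{Bod96}. Total satisfiability says that for every set of negated incidences there is a set of true vertices satisfying all edges. This is a monadic second-order sentence about $B$, labeled by relations and positions. Courcelle's theorem \cite{Cou90} decides such a sentence in linear time on graphs of bounded treewidth.
\end{proof}

\subsection{The hard case}

\begin{thm}\label{thm-loose}
Suppose some relation in $\Gamma$ has a loose projection, and some relation in $\Gamma$ is not affine. Then \GS{\Gamma} is \PiP-complete.
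\end{thm}
\begin{proof}
By Proposition \ref{prop-base} and Lemma \ref{lem-pin}, it suffices to build $2$-clause and $3$-clause gadgets.

Inside the loose projection, choose a minimal set $J$ of coordinates onto which the projection is not full. Then $|J|\ge3$. No two points missing from the projection onto $J$ are at distance $1$, since otherwise $J$ would not be minimal. Take one edge with this label. Make three of its vertices in $J$ terminals, pin its other vertices in $J$, and leave the rest free. This is a gate $T$. If it is not a parity gate, Theorem \ref{thm-gate} finishes the proof.

Suppose $T$ is a parity gate. Let $R\subseteq\F^k$ be a relation in $\Gamma$ that is not affine, and let $A$ be its affine hull. Choose an inclusion-maximal nonempty affine subspace $K$ contained in $A\setminus R$. There is a linear map $L:\F^k\to\F^j$ that maps $A$ onto $\F^j$ and whose fibers in $A$ are the translates of $K$.

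The image $L(R)$ misses the point $L(K)$. It misses no other point, because the union of two fibers is an affine subspace larger than $K$. So $L(R)$ is $\F^j$ with one point deleted. Also $j\ge2$: the case $j=0$ would make $R$ empty, and $j=1$ would put $R$ in a proper affine subspace of $A$.

Take an edge labeled $R$ on vertices $x=(x_1,\dots,x_k)$. For each $i\le j$, use a chain of parity gates, starting at a pinned vertex, to add up the terms of $L_i(x)$ one at a time. Let the terminal $y_i$ be the last partial sum. Treating each gate as a parity equation, every formula imposes $y=L(x)+c$ for some $c\in\F^j$, with $x$ in a translate of $R$. The allowed values of $y$ therefore form a translate of $L(R)$, and we have a $j$-clause gadget.

Pinning $j-2$ of its terminals gives a $2$-clause gadget. Lemma \ref{lem-three} then gives a $3$-clause gadget.
\end{proof}

\subsection{The dichotomy}\label{sec-dichotomy}

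\begin{thm}\label{thm-symmetric}
Let $\Gamma$ be a finite set of symmetric boolean relations. Then \GS{\Gamma} is in P if
\begin{enumerate}
\item every relation in $\Gamma$ is affine, or
\item every relation in $\Gamma$, of arity $k$ say, either is full or has the weights of all its tuples in one of the sets $\{0,1\}$, $\{k-1,k\}$, $\{0,k\}$.
\end{enumerate}
In every other case \GS{\Gamma} is \PiP-complete.
\end{thm}
\begin{proof}
The relations in (2) are full or rigid. So both polynomial cases follow from Propositions \ref{prop-affine} and \ref{prop-rigid}.

If (2) fails, let $R$ be a relation violating it. Then $R$ is not full and has arity $k\ge2$. Consider its projection onto any two coordinates.
\begin{itemize}
\item If it missed $11$, all weights would lie in $\{0,1\}$.
\item If it missed $00$, all weights would lie in $\{k-1,k\}$.
\item If it missed $01$ or $10$, all weights would lie in $\{0,k\}$.
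\end{itemize}
So $R$ is loose. If (1) also fails, Theorem \ref{thm-loose} applies.
\end{proof}

\subsection{A third complexity without symmetry}

Let $R_*\subseteq(\{0,1\}^2)^4$ be the relation saying that none of the four pairs equals $11$, and at most one of them equals $00$.

\begin{thm}\label{thm-conp}
\GS{\{R_*\}} is coNP-complete. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, it is neither in P nor \PiP-complete.
\end{thm}
\begin{proof}
\emph{A matching criterion.} Given an $\{R_*\}$-graph $N$, let $G$ be the multigraph formed by the four pairs of each edge of $N$. We call the edges of $G$ \emph{slots}, and we say that an edge of $N$ \emph{owns} its four slots.

A formula gives each slot one forbidden pair of values, and we call the antipodal pair \emph{idle}. The two remaining pairs are the solutions of a linear equation on the ends of the slot. A solution of the formula is an assignment in which no slot is forbidden and no two idle slots have the same owner.

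If $G$ is unsatisfiable as a graph of $2$-clauses, then $N$ is unsatisfiable. By the theorem of \cite{KH20} quoted in the introduction, we may therefore assume that each component of the $2$-core of $G$ is a cycle or a theta graph. A \emph{selection} chooses one of the three paths in each theta graph. Its \emph{demands} are the chosen paths and the components that are cycles. We claim that $N$ is totally satisfiable if and only if, for every selection, the demands can be matched to distinct owners, each demand to the owner of one of its slots.

Suppose these matchings exist, and fix a formula. The equations outside the $2$-core can always be met. Consider a component of the core whose equations are inconsistent. If it is a theta graph, one path prescribes a different sum for the two ends than the other two paths do, and we select that path. In the consistent theta graphs select any path.

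In each inconsistent component, drop the equation of the slot given by the matching. The remaining equations have two complementary solutions. The dropped slot is forbidden in one of them and idle in the other. Choosing the second in every such component solves the formula.

Conversely, fix a selection. Make the equations on each cycle inconsistent. In a theta graph with ends $u,v$, make the two unselected paths chains of implications in opposite directions, so that $u=v$. Make the equations on the selected path add up to $u+v=1$. Any solution then has an idle slot in every demand, and this gives a matching. The claim follows. Since matchings can be found in polynomial time, the problem is in coNP.

\emph{Hardness.} Take a Cnf with $m$ clauses of three literals each. We build an auxiliary graph $M$ of maximum degree $4$. For the $i$th clause, join nodes $s_i$ and $t_i$ by three internally disjoint paths, one for each literal. Add the edges $t_is_{i+1}$ for $i<m$, and add \emph{half-edges} (edges with only one end) at $s_1$ and at $t_m$.

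Two literal paths \emph{conflict} if they belong to the same clause or to opposite literals. For each conflicting pair, reserve one edge on each of the two paths. We make the paths long enough that no edge is reserved twice and no reserved edge meets any $s_i$ or $t_i$.

The nodes of $M$ will be edges of $N$. Represent each edge of $M$ by a path of two slots, owned by its two ends, and each half-edge by a single slot owned by its end. Each reserved pair gives two paths of one theta graph. Every other edge or half-edge gives one path of a theta graph of its own. Complete the theta graphs with single slots, each having a new owner. Finally, give every owner four slots by adding slots on new vertices. Slots with the same owner lie in different components, so this defines an $\{R_*\}$-graph $N$.

A selection chooses a set $S$ of edges and half-edges of $M$ containing no reserved pair, and every such set arises. The other demands can always be matched to their own owners. So a matching exists if and only if the members of $S$ can be assigned distinct ends.

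The set $S$ contains no cycle, since every cycle of $M$ consists of two conflicting paths. Distinct ends can therefore be assigned unless both half-edges lie in one component of $S$. Such a set $S$ exists if and only if we can choose one literal from each clause with no two opposite. Thus $N$ is totally satisfiable if and only if the Cnf is unsatisfiable.
\end{proof}

\section{Satisfiability over larger domains}\label{sec-larger}

From now on $q\ge3$ unless stated otherwise. A \emph{conflict edge} is a gadget with two terminals of size $q$ whose blocked sets are all matchings, at least one of them nonempty. An edge labeled $\ne$ is an example. The \emph{claw} is the gadget in which a vertex $w$ of size $3$ is joined to three boolean terminals by conflict edges.

\begin{lemma}\label{lem-claw}
The claw is a gate, and its blocked sets have at most two points. If its edges are labeled $\ne$, then some blocked set has two points at distance $2$.
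\end{lemma}
\begin{proof}
Each value of a terminal excludes at most one value of $w$, and the two values of a terminal never exclude the same one. A triple is blocked exactly when its entries exclude three different values. So no two blocked triples are at distance $1$. By twisting, some triple can be blocked.

Suppose two blocked triples have the same first entry, which excludes the value $\gamma$ of $w$. They differ in both other entries, so the other two terminals never exclude $\gamma$. The other value of the first terminal does not exclude $\gamma$ either, so it lies in no blocked triple. Also, a face of the cube holds at most two blocked points. It follows that at most two triples are blocked.

For $\ne$, let the value $i$ of each of the first two terminals exclude $i$, and let the value $0$ of the third exclude $2$. This blocks $010$ and $100$.
\end{proof}

Call $R\subsetneq D^k$, with $k\ge2$, a \emph{coloring constraint} if no two tuples outside $R$ differ in exactly one coordinate. In other words, once all but one of its variables have values, it forbids at most one value of the last.

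\begin{thm}\label{thm-coloring}
If $q\ge3$ and $\Gamma$ contains a coloring constraint, then \GS{\Gamma} is \PiP-complete.
\end{thm}
\begin{proof}
Take one edge labeled by the coloring constraint. Pinning all but two of its vertices gives a conflict edge, and pinning all but one gives a remover. By Lemma \ref{lem-claw}, the claw is a gate that is not a parity gate. Theorem \ref{thm-gate} gives clause gadgets, which we substitute into the hypergraphs of Proposition \ref{prop-base}. Lemmas \ref{lem-remover} and \ref{lem-pin} then eliminate the sizes.
\end{proof}

DP-coloring of $k$-uniform hypergraphs \cite{BK19} is the case in which the relation omits exactly the constant tuples. Single-conflict coloring \cite{DEKO21} is the case in which a binary relation omits exactly one pair.

\begin{cor}
Fix $q,k\ge2$ and allow parallel edges. Deciding whether a $k$-uniform hypergraph is DP-$q$-colorable, and deciding whether a graph is single-conflict $q$-colorable, are \PiP-complete problems, with two exceptions. The first is in P for $q=k=2$, and the second is in P for $q=2$.
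\end{cor}
\begin{proof}
For $q\ge3$ use Theorem \ref{thm-coloring}. For $q=2$ the relations are not-all-equal and the $2$-clause, and Theorem \ref{thm-symmetric} applies.
\end{proof}

\section{Correspondence coloring of graphs}\label{sec-dp}

Lemma \ref{lem-pin} destroys planarity and can create short cycles. To work inside a class of graphs we need a remover that belongs to the class. We obtain one from an arbitrary non-colorable member.

Throughout this section, $\CC$ is the class of simple graphs satisfying a fixed choice of the following conditions: being planar, being bipartite, and having no cycle whose length lies in a given finite set. Let $g\ge3$ exceed every forbidden length. A \emph{skeleton} is a planar bipartite graph of girth at least $g$. We use two closure properties.
\begin{enumerate}
\item[(C1)] The class $\CC$ contains all skeletons. It is closed under taking subgraphs and under gluing two graphs at a vertex.
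\item[(C2)] Let $uv$ be an edge of $H\in\CC$. Replace some edges of a skeleton by copies of $H-uv$, identifying $u,v$ with their ends. The result is in $\CC$.
\end{enumerate}
To check (C2), note that $u$ and $v$ share a face of $H-uv$ if $H$ is planar, and lie on opposite sides if $H$ is bipartite. A cycle that is not inside one copy follows a cycle of the skeleton, so it has length at least $g$.

\subsection{Forcing a color}

Let $F\in\CC$ be DP-$q$-colorable and let $r$ be a vertex of $F$. For each $q$-fold cover, count the colors that $r$ takes in the colorings of $F$. The \emph{width} of $(F,r)$ is the minimum of this count over all covers. It lies between $1$ and $q$.

\begin{lemma}\label{lem-width}
If $q\ge3$ and some graph in $\CC$ is not DP-$q$-colorable, then some pair $(F,r)$ has width $1$.
\end{lemma}
\begin{proof}
Let $(F,r)$ have the smallest possible width $\ell$, and suppose $\ell\ge2$. Gluing a copy of $F$ by $r$ to a vertex always leaves that vertex at least $\ell$ colors, and can leave it any prescribed $\ell$ colors. So we may use vertices of size $\ell$, and by (C1) simulating them keeps us in $\CC$.

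A graph that is not DP-$q$-colorable is not DP-$\ell$-colorable either. So we can choose an edge-minimal $H\in\CC$ that is not DP-$\ell$-colorable. Let $uv$ be an edge of $H$. We record two facts about $\ell$-fold covers of $H-uv$.

First, in every cover, every color of $u$ extends to a coloring. Otherwise, gluing $F$ to all vertices of $H-uv$ would give a DP-$q$-colorable graph in $\CC$ with width less than $\ell$ at $u$.

Second, in some cover, $u$ and $v$ have the same color in every coloring. To see this, take a cover of $H$ with no coloring. Every coloring of $H-uv$ then uses a pair that is forbidden on $uv$. Rename the colors of $v$ so that these pairs are equal pairs.

A \emph{wire} is a chain of copies of $H-uv$, with all vertices of size $\ell$, in which $v$ of each copy is $u$ of the next. In every cover, each color at the start of a wire extends along the wire. In some cover the wire \emph{copies}, meaning that its last vertex always has the color of its first. We now construct a pair of width less than $\ell$.

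\emph{Case 1: $\ell<q$.} Take a vertex $x$ of size $\ell$ and a vertex $w$ of size $q$. Start $q-1$ wires at $x$, each of $g$ copies, and join their last vertices $x_0,\dots,x_{q-2}$ to $w$ by edges. By (C2) this graph is in $\CC$. Every cover has a coloring, since we can color $x$, then the wires, and finally $w$, which has only $q-1$ neighbors.

Let all wires copy. On the edge $x_iw$, match each color $c<\ell$ with $(c+i)\bmod(q-1)$. Whatever the color of $x$, the vertex $w$ loses all the colors $0,\dots,q-2$. So the width at $w$ is $1$, a contradiction.

\emph{Case 2: $\ell=q$.} Take vertices $z,x,y$ and connect them as follows.
\begin{itemize}
\item Start $q-1$ wires of $g$ copies at $x$, and join their last vertices to $y$ by edges.
\item Start a wire of $g+1$ copies at $z$, and join its last vertex to $x$ by an edge.
\item Add the edge $zy$.
\end{itemize}
The underlying skeleton consists of paths between $x$ and $y$ of lengths $g+1$ and $g+3$. So this graph is in $\CC$.

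Fix a cover, and fix one extension along each wire for each starting color. Each color $c$ of $x$ then leaves a nonempty set $Y_c$ of colors for $y$. Each color $\gamma$ of $z$ excludes at most one color of $x$, and at most one color $m(\gamma)$ of $y$. If $\gamma$ does not extend to a coloring, then $Y_c=\{m(\gamma)\}$ for at least $q-1$ colors $c$. Since $q\ge3$, any two sets of $q-1$ colors intersect. As $m$ is injective, at most one $\gamma$ fails to extend. Hence the graph is DP-$q$-colorable.

Now let all wires copy, and put the identity matching on $zy$ and on the edge into $x$. On the $i$th of the other edges into $y$, for $0\le i\le q-2$, match each $c<q-1$ with $(c+i)\bmod(q-1)$. If $z$ has color $q-1$, then $x$ does not, so $y$ is forced to have color $q-1$. This is forbidden on $zy$. So the width at $z$ is less than $q$, again a contradiction.
\end{proof}

\subsection{Trivial or hard}

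\begin{thm}\label{thm-dp}
Fix $q\ge3$ and a class $\CC$ as above. Either every graph in $\CC$ is DP-$q$-colorable, or deciding DP-$q$-colorability is \PiP-complete on $\CC$.
\end{thm}
\begin{proof}
Suppose the first alternative fails, and take $(F,r)$ of width $1$ from Lemma \ref{lem-width}. Join $r$ to a new terminal by an edge. Under every cover $F$ has a coloring, which excludes at most one color of the terminal. Under some cover the color of $r$ is forced, and one color is excluded. So we have a remover in $\CC$.

By Lemma \ref{lem-claw}, the claw falls under Case 2 of Theorem \ref{thm-gate}, which uses no pinned vertices. The resulting $2$-clause gadget is a $4$-cycle $xwyw'$ with pendant edges $wa$ and $w'b$. Here $w,w'$ have size $3$ and the other vertices are boolean. The $3$-clause gadget of Lemma \ref{lem-three} is a claw with one of these attached to each leaf. Both gadgets can be drawn in the plane with their terminals on the outer face.

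Substitute them for the edges of a hypergraph $N$ from Proposition \ref{prop-base}. We get a simple planar graph in which every edge joins a boolean vertex to a vertex of size $3$. It is totally satisfiable if and only if $N$ is.

Next subdivide every edge $2g$ times with boolean vertices. This does not affect total satisfiability. Indeed, an edge between two boolean vertices always allows some bijection between their values, and it can be made to allow nothing else. So subdividing an edge that has a boolean end gives an equivalent gadget.

The graph is now a skeleton. Attach removers as in Lemma \ref{lem-remover} to raise every size to $q$. By (C1) the result lies in $\CC$, and it is DP-$q$-colorable if and only if $N$ is totally satisfiable. The remover is a fixed graph, so the reduction takes polynomial time.
\end{proof}

\begin{cor}
Deciding DP-$q$-colorability is \PiP-complete in each of the following cases.
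\begin{enumerate}
\item Any fixed $q\ge3$, on bipartite graphs of girth at least any fixed number.
\item $q=3$ or $q=4$, on planar graphs.
\item $q=3$, on planar bipartite graphs.
\item $q=3$, on planar graphs with no cycle of length $4$ or $5$.
\end{enumerate}
\end{cor}
\begin{proof}
We need one non-colorable graph in each class. For (1), put independent uniformly random perfect matchings on a graph with $n$ vertices and $m$ edges, as in \cite{Ber16}. The expected number of colorings is $q^n(1-1/q)^m$, which is less than $1$ when $m>nq\ln q$. There are bipartite graphs of arbitrarily large girth and average degree.

Every DP-$q$-colorable graph is $q$-choosable \cite{DP18}. So (2) follows from $K_4$ and from Voigt's planar graph that is not $4$-choosable \cite{Voi93}. For (3), Bernshteyn and Kostochka \cite{BK17} give a planar bipartite graph that is not DP-$3$-colorable. For (4), there is a planar graph with no cycle of length $4$ or $5$ that is not even $3$-colorable \cite{CHKLS17}.
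\end{proof}

This completes the picture for planar graphs. The DP-$2$-colorable graphs are the forests, and every planar graph is DP-$5$-colorable \cite{DP18}.

\section{Conclusion and future directions}\label{sec-conclusion}

The \GraphSAT program asks for a description of total satisfiability that can be checked on the hypergraph. For symmetric boolean constraints, Theorem \ref{thm-symmetric} says when such a description can be efficient. In one case it comes from linear algebra, and in the other from an obstruction, namely two disjoint cycles in one component.

In the remaining cases, unless $\mathrm{NP}=\mathrm{coNP}$, unsatisfiability has no polynomial-size certificates that can be checked in polynomial time. This rules out any finite list of obstructions, even when combined with polynomially many applications of finitely many reduction rules. By Theorem \ref{thm-dp}, the same is true of DP-$q$-coloring, for $q\ge3$, in each class of Section \ref{sec-dp} that contains a non-colorable graph.

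\subsection{Future directions}

We have not classified all non-symmetric boolean languages. Theorem \ref{thm-conp} suggests asking whether every one of them gives a problem that is in P, coNP-complete or \PiP-complete. A first case is that of relations definable by $2$-Cnfs, for which the problem is in coNP.

Over larger domains our hardness result covers only languages containing a coloring constraint. It would be interesting to classify all symmetric binary relations. That would be the counterpart, for all covers at once, of the results of Feder and Hell \cite{FH17}.

Finally, the hard instances of Theorem \ref{thm-dp} have maximum degree bounded in terms of $q$ and $\CC$. We do not know the smallest maximum degree at which DP-$q$-colorability becomes \PiP-complete.

\end{document}
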